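\documentclass[a4paper]{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\Adv}{\mathtt{A}}
\newcommand{\Wait}{\mathtt{W}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator*{\argmax}{argmax}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Size and depth of networks for ENO]{On the size and depth of neural networks that select ENO stencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
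De Ryck, Mishra and Ray showed that the stencil of the essentially non-oscillatory (ENO) procedure of order $p$ is selected exactly by a ReLU network with about $2p$ hidden layers and exponential width. We prove lower bounds for such exact networks, with arbitrary real weights. One hidden layer suffices if and only if $p\leq4$. Two hidden layers of widths $n_1,n_2$ must satisfy $n_1\log^2(2n_2)=\Omega(p^4)$, and this is attained with $n_1=\Theta(p^2)$, whereas deep networks need only $O(p^2)$ neurons. We also show that ENO evaluates every Boolean formula of depth at most $\log_{16}(p/4)$. It therefore has no networks of bounded depth and polynomial size, unless the non-uniform circuit classes $\TC$ and $\NC$ coincide.
\end{abstract}

\maketitle

\section{Introduction}

Polynomial interpolation on a fixed stencil oscillates when the stencil contains a shock or an edge. The essentially non-oscillatory (ENO) procedure of \cite{HEOC} avoids this by letting the data choose the stencil. It adds one point at a time, on the side where the next undivided difference is smaller. Simple as it is, this rule has non-trivial consequences, such as the sign property of \cite{FMT}.

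Choosing a stencil is a classification problem, and neural networks have been trained to carry it out, \cite{DMR,LFA}. A theoretical basis was given by De Ryck, Mishra and Ray \cite[Theorem 4.1]{DMR}. They proved that the stencil shift of ENO interpolation of order $p$ is reproduced exactly by a ReLU network with
\[
p+\Big\lceil\log_2\tbinom{p-2}{\lfloor (p-2)/2\rfloor}\Big\rceil
\]
hidden layers. The first layer of their network has $O(p^2)$ neurons and the later ones compare $4^{p-2}$ quantities. They also gave smaller networks, with one hidden layer for $p=3$ and three for $p=4$, and trained these architectures to accuracies above $99\%$.

It has since been proved that every ReLU network can be rewritten with two hidden layers, \cite{BHRSY,Zim}. So the depth alone is not an obstacle, and the question is what a shallow network costs. For the maximum of $d$ numbers, Safran \cite{Saf1}, building on \cite{SRV}, showed that two hidden layers require $\Omega(d^2)$ neurons. Exponential lower bounds are known for functions constructed for that purpose. These either oscillate exponentially often along a line, \cite{Tel}, or have exponentially many singular points in general position, \cite{Saf2}. ENO does neither, because all of its decision boundaries lie in fewer than $p^2$ hyperplanes. Nor can one appeal directly to the complexity of walks in grid graphs, \cite{ABCDR}. ENO does walk through a triangular array of about $p^2/2$ comparisons, but these depend on only $2p-2$ numbers and their outcomes cannot be prescribed freely.

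Our starting point is an affine family of polynomial data on which ENO reduces to a \emph{rate limiter}, that is, a point that follows a moving target at bounded speed. The targets are at our disposal, which allows us to program the algorithm. We obtain the following results, for networks with arbitrary real weights.
\begin{itemize}
\item The ENO shift can be represented exactly with one hidden layer if and only if $p\leq4$ (Theorem \ref{thm:one}).
\item An exact network with two hidden layers of widths $n_1,n_2$ has $n_1=\Omega(p^2)$ and $n_1\log^2(2n_2)=\Omega(p^4)$ (Theorem \ref{thm:two}). A network with $n_1\leq3p^2$ and $n_2\leq4^{p-2}$ attains both bounds (Theorem \ref{thm:upper}). In particular two hidden layers need $\Omega(p^4/\log^2p)$ neurons, whereas $O(p^2)$ suffice for a deep network.
\item Every Boolean formula of depth $h$ is an affine restriction of the ENO shift of any order $p\geq4\cdot16^h$ (Theorem \ref{thm:formula}). Under the standard conjecture $\TC\neq\NC$ for non-uniform circuits, there are then test distributions on which networks of bounded depth and polynomial size do essentially no better than a coin toss, for infinitely many $p$ (Theorem \ref{thm:coin}).
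\end{itemize}
Only the last conclusion is conditional. Some hypothesis is to be expected there: excluding exact networks of bounded depth and polynomial size outright would separate $\TC$ from logarithmic space (Proposition \ref{prop:barrier}).

\section{ENO stencil selection as a classification problem}

Let $p\geq3$. ENO-$p$ interpolation on the cell $[x_{i-1},x_i]$ reads the values $f_{i-p+1},\dots,f_{i+p-2}$. It is convenient to number them from right to left. We put $g(r)=f_{i-1-r}$ and $X=(g(r))_{r=-p+1}^{p-2}\in\R^{2p-2}$, and define
\[
D_0=g,\qquad D_{n+1}(r)=D_n(r)-D_n(r-1).
\]
Up to sign, $D_n(r)$ is the $n$-th undivided difference whose leftmost point is $x_{i-1-r}$. The selection algorithm \cite[Algorithm 1]{DMR} starts from $r=0$ and runs through the \emph{stages} $n=2,\dots,p-1$. At stage $n$ it \emph{advances}, i.e.\ replaces $r$ by $r+1$, if $|D_n(r+1)|<|D_n(r)|$. Equivalently, it advances if
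\begin{equation}\label{eq:test}
D_{n+1}(r+1)\,\big(D_n(r)+D_n(r+1)\big)<0 .
\end{equation}
The final value of $r$ is the stencil shift $R_p(X)\in\{0,\dots,p-2\}$.

A ReLU network is an alternating composition of affine maps and the componentwise function $t\mapsto t_+=\max\{t,0\}$, which begins and ends with an affine map. Its size is the number of hidden neurons. Following \cite{DMR}, the predicted class is the first index at which the output is largest. We thus call a network with outputs $Y_0,\dots,Y_{p-2}$ an \emph{ENO-$p$ network} if
\[
\min\argmax_jY_j(X)=R_p(X)\qquad\text{for all }X .
\]
The lower bounds use only the following consequence. For $j<j'$,
\begin{equation}\label{eq:sign}
R_p(X)=j'\ \Longrightarrow\ Y_{j'}(X)>Y_j(X),\qquad
R_p(X)=j\ \Longrightarrow\ Y_{j'}(X)\leq Y_j(X).
\end{equation}

\begin{remark}\label{rem:scope}
The shift is invariant under positive scaling of the data, and our lower bounds involve only bounded sets of data. They therefore also apply if exactness is required only on $[-1,1]^{2p-2}$. Furthermore, ENO reconstruction of order $p-1$ selects the shift $R_p$ of the partial sums of the cell averages. All results carry over to it by a linear change of the input.
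\end{remark}

To construct networks we use, for $2\leq n\leq p-1$ and $0\leq r\leq n-2$, the functions
\begin{equation}\label{eq:v}
v_{n,r}=(|a|-|a'|)_+=\tfrac12|a+a'|+\tfrac12|a-a'|-|a'|,
\end{equation}
where $a=D_n(r)$ and $a'=D_n(r+1)$. Each of them needs six neurons in one hidden layer. For an arbitrary array of bits $b=(b_{n,r})$, let $R(b)$ be the shift produced when the test at $(n,r)$ is replaced by $b_{n,r}=1$. Then $R_p(X)=R(b)$ for $b_{n,r}=\one[v_{n,r}>0]$. We call a set of stages $S=\{s_1<\dots<s_j\}$ \emph{admissible} if $b_{s_l,l-1}=1$ for $1\leq l\leq j$.

\begin{lemma}\label{lem:mono}
One has $R(b)\geq j$ if and only if there is an admissible set of size $j$. In particular, $R$ is non-decreasing in every bit.
\end{lemma}
\begin{proof}
The first $j$ stages at which the algorithm advances form an admissible set. Conversely, consider a walk that advances exactly at the stages of an admissible set. Whenever it advances from the position that the algorithm occupies, the algorithm advances too. Hence it never gets ahead.
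\end{proof}

To obtain an ENO-$p$ network it is enough to compute functions $Q_1,\dots,Q_{p-2}$ with
\begin{equation}\label{eq:Q}
Q_j\geq0,\qquad Q_j(X)>0\iff R_p(X)\geq j,
\end{equation}
and to take $Y_0=0$ and $Y_j=Q_1+\dots+Q_j$. A direct recursion gives the benchmark against which we measure shallow networks.

\begin{proposition}\label{prop:deep}
There is an ENO-$p$ network with $O(p)$ hidden layers and size $O(p^2)$.
\end{proposition}
\begin{proof}
Put $V_{n,j}=0$ for $j\geq n$. For $2\leq n\leq p-1$ and $2\leq j<n$, put
\[
V_{n,1}=V_{n-1,1}+v_{n,0},\qquad V_{n,j}=V_{n-1,j}+\min\{V_{n-1,j-1},v_{n,j-1}\}.
\]
By induction, $V_{n,j}>0$ if and only if $\{2,\dots,n\}$ contains an admissible set of size $j$. So $Q_j=V_{p-1,j}$ satisfies \eqref{eq:Q}. If the input is passed along, each value of $n$ costs a bounded number of layers of width $O(p)$.
\end{proof}

\section{ENO as a rate limiter}

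In this section we construct data on which each pair of consecutive stages moves the shift as close to a prescribed target as it can. We write $\med$ for the median of three numbers.

\begin{lemma}\label{lem:limiter}
Let $T\geq1$, $K\geq2T$ and $p\geq2T+2$ be integers. There exist $\epsilon>0$, an affine map $X:\R^T\to\R^{2p-2}$ and affine functions $U_{t,r}:\R^T\to\R$, for integers $1\leq t\leq T$ and $|r|\leq K+1$, with the following properties.
\begin{enumerate}
\item The function $U_{t,r}(d)-(d_t-r-\frac12)$ depends only on $d_{t+1},\dots,d_T$. Its modulus is less than $\frac14$ when these lie in $[-K,K]$. For $t<T$, its coefficient of $d_{t+1}$ is $\epsilon(r+1)^2/2$.
\item For $d\in[-K,K]^T$, let $\hat d_t$ be the least $r$ with $U_{t,r}(d)\leq0$. Then $R_p(X(d))=r_T$, where
\begin{equation}\label{eq:limiter}
r_0=0,\qquad r_t=\med\big(r_{t-1},\ \hat d_t,\ r_{t-1}+2\big).
\end{equation}
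\end{enumerate}
\end{lemma}

By (1), $\hat d_t$ is a slightly perturbed rounding of $d_t$. More precisely, for $d\in[-K,K]^T$ and an integer $a$,
\begin{equation}\label{eq:round}
\hat d_t=a\ \text{ if }|d_t-a|\leq\tfrac14,\qquad
\hat d_t=a+\one[U_{t,a}(d)>0]\ \text{ if }a<d_t<a+1 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:limiter}]
Let $B_0=1$ and $B_n(r)=r(r+1)\cdots(r+n-1)/n!$, so that $B_n(r)-B_n(r-1)=B_{n-1}(r)$. We let $X(d)$ consist of the values of the polynomial
\begin{equation}\label{eq:data}
g=B_2+\sum_{t=1}^T\epsilon^t\,(B_{2t+2}-d_tB_{2t+1}).
\end{equation}
Taking differences, we find $D_{2t}=\epsilon^{t-1}(1+O(\epsilon))$ for $1\leq t\leq T+1$ and
\[
e_t(r):=-\epsilon^{-t}D_{2t+1}(r)=d_t-r+\sum_{l=1}^{T-t}\epsilon^l\big(d_{t+l}B_{2l}(r)-B_{2l+1}(r)\big)
\]
for $1\leq t\leq T$. Fix $\epsilon$ so small that, for all $d\in[-K,K]^T$ and $|r|\leq K+2$, each of these $D_{2t}(r)$ is positive and the last sum has modulus less than $\frac14$. Put $U_{t,r}=\frac12(e_t(r)+e_t(r+1))$. Since $B_2(r)+B_2(r+1)=(r+1)^2$, property (1) holds. Moreover, $e_t(r)$ and $U_{t,r}$ are strictly decreasing in $r$, and $U_{t,-K-1}>0>U_{t,K}$.

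By \eqref{eq:test}, stage $2t$ advances from $r$ if and only if $e_t(r+1)>0$. Stage $2t+1$ advances from $r$ if and only if $U_{t,r}>0$, that is, $r<\hat d_t$. Suppose that the shift before stage $2t$ is $r$. We distinguish three cases.

\textbf{Case 1:} $\hat d_t\leq r$. Then $e_t(r+1)<U_{t,r}\leq0$, and neither stage advances.

\textbf{Case 2:} $\hat d_t\geq r+2$. Then $e_t(r+1)>U_{t,r+1}>0$, and both stages advance.

\textbf{Case 3:} $\hat d_t=r+1$. The second stage advances if and only if the first one did not.

In each case the new shift is $\med(r,\hat d_t,r+2)$. Finally, $D_n$ is constant for $n\geq2T+2$, so none of the remaining stages advances.
\end{proof}

\section{ENO as a shallow ReLU network}

\subsection{One hidden layer}

Near any point, a function with one hidden layer is the sum of a linear and an even function. Schicho, Tewari and Warren \cite{STW} use this symmetry to restrict the sets on which such a function can be positive. We need it in the following form.

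\begin{lemma}\label{lem:quadrant}
Let $u\mapsto X(u)$ be affine on $\R^3$ and write $b_l=\one[u_l>0]$. Suppose that, for some $\rho$,
\[
R_p(X(u))=\rho+\max\{b_1b_2,b_3\}
\]
for all $u$ near $0$ with $b_1b_2b_3=0$. If $Y$ is an ENO-$p$ network, then $u\mapsto Y(X(u))$ does not agree near $0$ with any network that has one hidden layer.
\end{lemma}
\begin{proof}
Let $\Phi(u_1,u_2)=(Y_{\rho+1}-Y_\rho)(X(u_1,u_2,0))$ and work near $0$. By \eqref{eq:sign}, $\Phi$ is positive on the open positive quadrant. At every other point it is non-positive, and it is also a limit of positive values as $u_3\downarrow0$. So it vanishes there.

Suppose that one hidden layer suffices. A neuron whose argument does not vanish at $0$ is affine near $0$, and for the others we use $t_+-(-t)_+=t$. It follows that $\Phi(u_1,u_2)-\Phi(-u_1,-u_2)$ is linear near $0$. But this function vanishes on both axes and is positive on the quadrant, which is a contradiction.
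\end{proof}

\begin{theorem}\label{thm:one}
For $p\geq3$, an ENO-$p$ network with one hidden layer exists if and only if $p\leq4$.
\end{theorem}
\begin{proof}
For $p=3$, as already shown in \cite{DMR}, one hidden layer suffices: take $Y=(0,v_{2,0})$. For $p=4$, put
\[
x_1=-D_2(0)-D_2(1),\qquad x_2=D_3(1)-D_3(2),\qquad x_3=D_3(1)+D_3(2).
\]
By \eqref{eq:test}, the shift equals $2$ if and only if $x_1(x_2+x_3)>0$ and $x_2x_3>0$. This means that $x_1,x_2,x_3$ are all positive or all negative. Consider the even and symmetric function
\[
H=|x_1+x_2+x_3|+\sum_{l=1}^3|x_1+x_2+x_3-2x_l|-2\sum_{l<m}|x_l-x_m| .
\]
If $x_1\geq x_2\geq x_3>0$, then $H=4x_3+2(x_2+x_3-x_1)_+>0$. If $x_1,x_2\geq0\geq x_3$, then
\[
H=-2\min\{x_1+x_2,|x_3|\}-2\min\{|x_1-x_2|,|x_3|\}\leq0 .
\]
Up to symmetry these are all the cases, so $H>0$ exactly when the shift is $2$. By Lemma \ref{lem:mono}, $v_{2,0}+v_{3,0}>0$ exactly when the shift is at least $1$. Hence
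\[
Y_0=0,\qquad Y_1=v_{2,0}+v_{3,0},\qquad Y_2=Y_1+H
\]
is an ENO-$4$ network with one hidden layer of at most $26$ neurons.

Now let $p\geq5$. For $u\in\R^3$, let $g$ be the polynomial of degree at most five with
\[
D_5=u_3,\qquad D_4(2)=u_2-2,\qquad D_3(1)=1,\qquad D_2(0)+D_2(1)=-u_1
\]
and $D_1(0)=D_0(0)=0$. These conditions are triangular, so $g$ exists and is affine in $u$. For small $u$ we have $D_4=-2+O(|u|)$, $D_3(0)=3+O(|u|)$ and $D_3(2)=u_2-1$. Stage $2$ advances if and only if $u_1>0$. Stage $3$ always advances from $r=0$, and it advances from $r=1$ if and only if $u_2>0$. Stage $4$ advances if and only if $u_3>0$, and no later stage advances. The shift is therefore $1+b_1b_2+b_3$, and Lemma \ref{lem:quadrant} applies.
\end{proof}

\subsection{Two hidden layers}

That two hidden layers suffice for every order follows from \cite{DMR} together with \cite{BHRSY}. The point of the next construction is its widths, which will match our lower bound.

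\begin{theorem}\label{thm:upper}
For every $p\geq3$ there is an ENO-$p$ network with two hidden layers, of widths $n_1\leq3(p-1)(p-2)$ and $n_2\leq4^{p-2}$.
\end{theorem}
\begin{proof}
For $w\in\{-1,0,1\}^j$, let $|w|$ be the number of non-zero entries. For $z\in\R^j$ we have
\[
\prod_{l=1}^j(1-\cos z_lt)=\sum_w(-\tfrac12)^{|w|}\cos(t\,w\cdot z),
\]
and the coefficients on the right sum to zero. The classical formula $\int_0^\infty(1-\cos at)\,t^{-2}dt=\pi|a|/2$ and the symmetry $w\mapsto-w$ give
\[
\mu_j(z):=-\sum_w(-\tfrac12)^{|w|}(w\cdot z)_+=\frac1\pi\int_0^\infty\prod_{l=1}^j(1-\cos z_lt)\,\frac{dt}{t^2}.
\]
Thus $\mu_j\geq0$, and $\mu_j(z)>0$ if and only if no $z_l$ vanishes. By Lemma \ref{lem:mono}, the functions
\[
Q_j=\sum_{2\leq s_1<\dots<s_j\leq p-1}\mu_j(v_{s_1,0},\dots,v_{s_j,j-1})
\]
satisfy \eqref{eq:Q}. The first layer computes the $\binom{p-1}2$ functions \eqref{eq:v}. The second has at most $\sum_j\binom{p-2}j3^j=4^{p-2}$ neurons.
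\end{proof}

We now come to our first main result. It shows that the second layer cannot have polynomial width unless the first one is nearly quartic.

\begin{theorem}\label{thm:two}
Let $p\geq48$ and $N=\lfloor p/16\rfloor$. Every ENO-$p$ network with two hidden layers of widths $n_1,n_2$ satisfies
\[
n_1\geq\frac{N^2}{3}\qquad\text{and}\qquad n_1\,(3+\log_2n_2)^2\geq\frac{N^4}{32}.
\]
\end{theorem}

We first show that any substitute for $\mu_j$ has exponential size.

\begin{lemma}\label{lem:orthant}
Let $\Phi:\R^\kappa\to\R$ have one hidden layer with $n$ neurons. Suppose that, on some cube $[0,\eta)^\kappa$, it is positive where all coordinates are positive and zero elsewhere. Then $n\geq2^\kappa-\kappa-1$.
\end{lemma}
\begin{proof}
After decreasing $\eta$, we can write $\Phi(u)=\ell(u)+\sum_jc_j(w_j\cdot u)_+$ on the cube, with $\ell$ affine and at most $n$ terms in the sum. We claim that every set $S\subset\{1,\dots,\kappa\}$ with $|S|\geq2$ is the support of some $w_j$.

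Choose $z$ in the cube with $z_l=0$ for $l\in S$ and $z_l>0$ otherwise, such that $w_j\cdot z\neq0$ whenever the support of $w_j$ is not contained in $S$. For small $\delta>0$, consider the mixed difference
\[
\sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\Phi(z+\delta\one_{S'})=\Phi(z+\delta\one_S)>0 .
\]
The function $\ell$ and the neurons with $w_j\cdot z\neq0$ are affine near $z$. They contribute nothing, because $|S|\geq2$. A neuron whose support is a proper subset of $S$ is independent of one of the variables in $S$, so it contributes nothing either. The claim follows, and with it the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The plan is to find a corner of a decision region on which the first layer is affine, and to apply Lemma \ref{lem:quadrant} or Lemma \ref{lem:orthant} to the second layer. Removing the first layer in this way, and charging each neuron to a pair of indices, are ideas from the work on the maximum in \cite{SRV,Saf1}. Here the indices will be comparisons instead of inputs. There are of the order of $p^4$ pairs of comparisons, and we show that a neuron can be charged to only one of them.

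\textbf{Step 1.} We describe the corners. Apply Lemma \ref{lem:limiter} with $T=\lfloor p/2\rfloor-1$ and $K=2T+1$, and note that $N\geq3$ and $7N<T$. A \emph{schedule} is a word of length $T$ in the letters $\Adv$ (advance), $\Wait$ (wait), $\wedge$ and $\vee$. We call the last two letters \emph{tests} and denote the set of their positions by $I$. Let
\[
\rho_t=2\cdot\#\{\text{letters $\Adv$ or $\wedge$ among the first $t$}\}-1 .
\]
The \emph{node} of a test at position $t$ is the pair $(t,\rho_t)$. We introduce the variables
\[
u_t=U_{t,\rho_t}(d)\quad(t\in I),\qquad
\xi_t=\begin{cases}d_t&\text{at a letter }\Wait,\\ d_t-2T&\text{at a letter }\Adv.\end{cases}
\]
By Lemma \ref{lem:limiter}(1), the affine map $d\mapsto(u,\xi)$ is triangular with unit diagonal, and so invertible. Suppose that all $|u_t|$ and $|\xi_t|$ are less than $\frac14$. Backward induction on $t$ shows that $d\in[-K,K]^T$ and that $\rho_t<d_t<\rho_t+1$ for $t\in I$. By \eqref{eq:round}, $\hat d_t$ equals $0$ at a letter $\Wait$, $2T$ at a letter $\Adv$, and $\rho_t+b_t$ at a test, where $b_t=\one[u_t>0]$. Substitution in \eqref{eq:limiter} gives $r_t=\rho_t+\beta_t$, with $\beta_0=1$ and
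\begin{equation}\label{eq:beta}
\beta_t=\begin{cases}
\beta_{t-1}&\text{at a letter $\Adv$ or $\Wait$},\\
\min\{\beta_{t-1},b_t\}&\text{at a letter }\wedge,\\
\max\{\beta_{t-1},b_t\}&\text{at a letter }\vee.
\end{cases}
\end{equation}

On the data $X(d)$, the argument of a first-layer neuron is an affine function $h(d)$, which does not depend on the schedule. We say that the neuron is \emph{attached} to a schedule if $h$ is a non-zero linear combination of the $u_t$, $t\in I$. It is \emph{mixed} if at least two coefficients are non-zero. If the neuron is not attached and $h\not\equiv0$, then $h$ does not vanish identically on $\{u=0\}$. We can therefore fix $\xi$, with all $|\xi_t|<\frac14$, such that none of these finitely many $h$ vanishes at $(0,\xi)$. With this choice, \emph{every first-layer neuron that is not attached is an affine function of $u$ near $u=0$}.

\textbf{Step 2.} An affine function $h$ has at most one representation
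\[
h=\sum_{l=1}^j\lambda_lU_{t_l,s_l},\qquad\lambda_l\neq0,\quad s_l\geq0,\quad t_{l+1}\geq t_l+2,\quad t_j<T.
\]
Indeed, by Lemma \ref{lem:limiter}(1), $d_{t_1}$ is the first variable that occurs in $h$, and its coefficient is $\lambda_1$. The coefficient of $d_{t_1+1}$ is $\lambda_1\epsilon(s_1+1)^2/2$, which determines $s_1$. We subtract the first term and repeat.

\textbf{Step 3.} Let $1\leq k\leq N$ and $q=\lfloor N/k\rfloor$, and fix tests $\tau_1,\dots,\tau_k$. We draw independent uniform random variables $a_0,c_0\in\{1,\dots,N\}$ and $a_l,c_l\in\{q+1,\dots,2q\}$, $1\leq l\leq k$, and form the word
\[
\Adv^{a_0}\Wait^{c_0}\;\Adv^{a_1}\Wait^{c_1}\tau_1\;\cdots\;\Adv^{a_k}\Wait^{c_k}\tau_k .
\]
Its length is at most $2N+4kq+k\leq7N<T$. We complete it to a schedule with letters $\Wait$. The nodes of all these schedules satisfy the conditions of Step 2. Hence each neuron has a fixed list of nodes, all of which must occur in the schedule if the neuron is to be attached.

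When the other variables are fixed, the node of $\tau_l$ is an injective function of $(a_0,c_0)$. So it takes any given value with probability at most $N^{-2}$. For every neuron, therefore,
\begin{equation}\label{eq:attached}
\Prob(\text{attached})\leq k/N^2 .
\end{equation}

Suppose now that all tests are $\wedge$. Counting the letters $\Adv$ or $\wedge$, and the letters $\Wait$, we identify the node of $\tau_l$ with
\[
P_l=(a_0,c_0)+\sum_{j=1}^l(a_j+1,c_j).
\]
This identification does not depend on $l$. For $m>l$ and $z\in\mathbb{Z}^2$, conditioning on all increments but the last gives
\[
\Prob(P_m-P_l=z)\leq q^{-2}\,\Prob\big(z_2-2q\leq c_{l+1}+\dots+c_{m-1}<z_2-q\big).
\]
For fixed $l$, the events on the right are disjoint as $m$ varies, because $c_1,\dots,c_k>q$. The sum over $m$ is thus at most $q^{-2}$. A neuron can be mixed only if the first two nodes on its list are $P_l$ and $P_m$ for some $l<m$. Since $P_l$ is independent of $P_m-P_l$, we obtain
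\begin{equation}\label{eq:mixed}
\Prob(\text{mixed})\leq k/(Nq)^2 .
\end{equation}

\textbf{Step 4.} Suppose that $n_1<N^2/3$. Take $k=3$ and the tests $\wedge,\wedge,\vee$. By \eqref{eq:attached}, some schedule has no attached neuron. By Step 1, the first layer is then affine in $u$ near $0$, so that locally the network has one hidden layer. Number the three test variables $1,2,3$. By \eqref{eq:beta}, the shift is $\rho_T+\max\{b_1b_2,b_3\}$. This contradicts Lemma \ref{lem:quadrant} and proves the first inequality.

\textbf{Step 5.} Let $k=2\lfloor\log_2n_2\rfloor+6$. It suffices to prove that $n_1\geq N^4/(8k^2)$. If $k>N$, this follows from Step 4. So let $k\leq N$ and suppose that $n_1<N^4/(8k^2)$. Since $q\geq N/(2k)$, we have $n_1<(Nq)^2/2$.

Take all tests equal to $\wedge$. By \eqref{eq:mixed}, some schedule has at most $k/2$ mixed neurons. For each of them, choose one test at which it has a non-zero coefficient and replace that test by $\Adv$. This does not change any $\rho_t$, and $\kappa\geq k/2$ tests remain. No neuron is mixed for the new schedule. Indeed, such a neuron would be mixed for the old one with the same coefficients, and one of its tests has been removed.

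Fix $\xi$ for the new schedule as in Step 1. Every attached neuron has the form $(\lambda u_t)_+$, which is linear for $u\geq0$. The whole first layer is therefore affine on a small cube $[0,\eta)^\kappa$. On this cube, $\Phi=Y_{\rho_T+1}-Y_{\rho_T}$ agrees with a network that has one hidden layer of $n_2$ neurons. By \eqref{eq:beta}, the shift is $\rho_T+1$ where all $u_t$ are positive and $\rho_T$ elsewhere. By \eqref{eq:sign} and continuity, $\Phi$ is positive in the first case and zero in the second. Since $\kappa\geq\lfloor\log_2n_2\rfloor+3\geq3$, Lemma \ref{lem:orthant} gives
\[
n_2\geq2^\kappa-\kappa-1\geq2^{\kappa-1}>n_2,
\]
which is a contradiction.
\end{proof}

\begin{corollary}
For ENO-$p$ networks with two hidden layers, the following hold as $p\to\infty$.
\begin{enumerate}
\item The size is $\Omega(p^4/\log^2p)$.
\item If $n_1\leq p^{4-\delta}$ with fixed $\delta>0$, then $n_2\geq2^{\Omega(p^{\delta/2})}$.
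\item The least possible $n_1$ is $\Theta(p^2)$. For fixed $C\geq3$, the least possible $n_2$ subject to $n_1\leq Cp^2$ is $2^{\Theta(p)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), either $n_2>p^4$ or Theorem \ref{thm:two} gives the bound for $n_1$. The other statements follow directly from Theorems \ref{thm:upper} and \ref{thm:two}.
\end{proof}

\section{ENO as an evaluator of Boolean formulas}

\subsection{Encoding a formula in the data}

We represent true and false by $1$ and $-1$. A \emph{formula} of depth $0$ is a literal $\pm x_l$. A formula of depth at most $h+1$ is a literal, or the conjunction or disjunction of two formulas of depth at most $h$. By De Morgan's laws, negation does not increase the depth. Our second main result is the following.

\begin{theorem}\label{thm:formula}
Let $\phi:\{\pm1\}^n\to\{\pm1\}$ be given by a formula of depth at most $h$, and let $p\geq4\cdot16^h$. There exist an integer $T$ and an affine map $E:\R^n\to\R^{2p-2}$ such that
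\[
R_p(E(x))=T+\phi(x)\qquad\text{for all }x\in\{\pm1\}^n.
\]
\end{theorem}
\begin{proof}
The rate limiter has a single register, and it cannot move two positions further apart. We therefore add intermediate results to the register at a larger scale, use them once and subtract them again. Computing and then undoing in this manner is the device of Barrington \cite{Bar} and of Ben-Or and Cleve \cite{BC}.

\textbf{Step 1.} For integer $d$, we have $\hat d_t=d_t$ in Lemma \ref{lem:limiter}. In the variables $y_t=r_t-t$ and $z_t=d_t-t$, the recursion \eqref{eq:limiter} becomes
\begin{equation}\label{eq:track}
y_t=y_{t-1}+\sgn(z_t-y_{t-1}).
\end{equation}
A \emph{program} is a finite sequence of targets $z_t$, each of which is an integer or an integer multiple of some $x_l$. It acts on an integer starting position by \eqref{eq:track}. Let $\lambda_0=1$ and $\lambda_{h+1}=16\lambda_h+1$. We claim that for every formula $\phi$ of depth at most $h$ and every integer $a\geq1$ there is a program $\Pi(\phi,a)$, of length at most $\lambda_ha$, which maps
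\[
y\longmapsto y+a\phi(x)\qquad\text{for all }|y|\leq3a\text{ and }x\in\{\pm1\}^n .
\]

\textbf{Step 2.} If $\phi$ is a literal, we repeat the target $4a\phi(x)$ exactly $a$ times. This target lies in the direction $\phi(x)$ from $y$, at a distance of at least $a$, so the claim holds.

Otherwise $\phi=\sgn(\psi+\chi+\theta)$, where $\psi$ and $\chi$ have smaller depth, $\theta=-1$ for a conjunction and $\theta=1$ for a disjunction. Let $\Pi(\phi,a)$ be the concatenation
\[
\Pi(-\psi,4a),\quad\Pi(-\chi,4a),\quad\underbrace{4a\theta,\dots,4a\theta}_{a\text{ times}},\quad\Pi(\psi,4a),\quad\Pi(\chi,4a).
\]
The first two parts start at positions of modulus at most $3a$ and $7a$. By induction they lead to $y'=y-4a(\psi+\chi)$. Now
\[
4a\theta-y'=4a(\psi+\chi+\theta)-y .
\]
Since $\psi+\chi+\theta$ is odd and $|y|\leq3a$, this number has sign $\phi$ and modulus at least $a$. So the middle part leads to $y'+a\phi$. The last two parts start at positions of modulus at most $12a$ and $8a$, which lie within their range $3\cdot4a$. They add $4a(\psi+\chi)$, and the final position is $y+a\phi$. The length is at most $16\lambda_{h-1}a+a=\lambda_ha$.

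\textbf{Step 3.} Let $z_1,\dots,z_T$ be the program $\Pi(\phi,1)$. Since $T\leq\lambda_h=(16^{h+1}-1)/15$, we have $2T+2\leq4\cdot16^h\leq p$. Put $d_t(x)=z_t(x)+t$. Apply Lemma \ref{lem:limiter} with $K\geq2T$ so large that all $|d_t(x)|\leq K$ on $\{\pm1\}^n$, and let $E(x)=X(d(x))$. Then $R_p(E(x))=T+y_T=T+\phi(x)$.
\end{proof}

\subsection{Networks of bounded depth}

We recall two classes of sequences of Boolean functions, indexed by the number $n$ of inputs. The class $\NC$ consists of those with formulas of depth $O(\log n)$. The class $\TC$ consists of those with circuits of bounded depth and polynomial size, built from linear threshold gates with polynomially bounded integer weights. No uniformity is imposed. It is known that $\TC\subset\NC$, and it is a long-standing conjecture that the inclusion is strict.

Real weights do not enlarge $\TC$. We use the following special case of a theorem of Maass \cite{Maass}, whose proof we recall in Appendix \ref{app:maass}.

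\begin{lemma}[Maass]\label{lem:maass}
Let $\Phi:\R^n\to\R$ be a ReLU network of size $s$ with at most $L$ hidden layers and arbitrary real weights. On $\{\pm1\}^n$, the function $\one[\Phi>0]$ has a threshold circuit of depth $O_L(1)$ whose size and integer weights are bounded by $(s+n)^{O_L(1)}$.
\end{lemma}

Together with Theorem \ref{thm:formula}, this shows that ENO networks of bounded depth and polynomial size would give $\TC=\NC$. Trained networks are not exact, however, and are judged by their classification accuracy. We show that the conclusion persists for any accuracy noticeably above $50\%$ on a suitable test distribution.

\begin{theorem}\label{thm:coin}
Assume that $\TC\neq\NC$. For all large $p$ there is a finitely supported probability measure $\pi_p$ on $[-1,1]^{2p-2}$, under which the shift takes two values with probability $\frac12$ each, such that the following holds. For all positive integers $L$ and $C$, there are infinitely many $p$ for which every ReLU network $Y$ with at most $L$ hidden layers and size at most $p^C$ satisfies
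\[
\pi_p\big\{X:\ \min\argmax_jY_j(X)=R_p(X)\big\}\leq\tfrac12+p^{-C}.
\]
In particular, under this assumption there is no sequence of ENO-$p$ networks of bounded depth and polynomial size.
\end{theorem}
\begin{proof}
We combine Theorem \ref{thm:formula} with the standard randomization of group products, \cite{Kil}. Fix a $5$-cycle $\alpha$ in the symmetric group $\mathfrak{S}_5$ and encode group elements by seven bits. Barrington's theorem \cite{Bar} states that for a formula $\psi$ of depth $h$ there are at most $4^h$ maps $\gamma_l:\{\pm1\}^n\to\mathfrak{S}_5$, each depending on one input bit, whose ordered product is $\alpha$ if $\psi=1$ and the identity otherwise.

\textbf{Step 1.} Let $\phi_m$ test whether a product of $m$ group elements equals $\alpha$. A balanced tree of multiplications gives a formula of depth $O(\log m)$. So there is $c>0$ such that Theorem \ref{thm:formula} applies to $\phi_m$ with $m=\lfloor p^c\rfloor$, for all large $p$. We scale the resulting map $E$ so that it sends Boolean inputs into $[-1,1]^{2p-2}$. Let $\pi_p$ be the image under $E$ of the uniform measure on the $m$-tuples whose product is $\alpha$ or the identity. The shifts $T+1$ and $T-1$ then have probability $\frac12$ each.

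\textbf{Step 2.} Suppose that the assertion fails for some $L$ and $C$. Then for every large $p$ some network $Y$ of the stated depth and size has accuracy above $\frac12+p^{-C}$. Put
\[
G=\one\big[(Y_{T+1}-Y_{T-1})\circ E>0\big].
\]
As in \eqref{eq:sign}, $G=\one[\phi_m=1]$ wherever $Y$ predicts the correct shift. Let $q_+$ and $q_-$ be the means of $G$ over the tuples with product $\alpha$ and with product the identity, respectively. Then $q_+-q_->2p^{-C}$. The map $E$ can be absorbed in the first layer, so by Lemma \ref{lem:maass} the function $G$ has threshold circuits of bounded depth and size $p^{O(1)}$.

\textbf{Step 3.} Consider a sequence in $\NC$ and its member $\psi$ with $n$ inputs. Choose a large $p=n^{O(1)}$ such that $m$ is at least the length of Barrington's product for $\psi$, and pad this product with identities. Draw $\sigma_1,\dots,\sigma_{m-1}\in\mathfrak{S}_5$ independently and uniformly, and let $\sigma_0$ and $\sigma_m$ be the identity. For each $x$, the tuple $(\sigma_{l-1}^{-1}\gamma_l(x)\sigma_l)_{l=1}^m$ is uniform among those with the same product as $(\gamma_l(x))_{l=1}^m$. So $G$ has mean $q_+$ on this tuple if $\psi(x)=1$, and mean $q_-$ otherwise.

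Take $np^{2C}$ independent copies and compare their average with $(q_++q_-)/2$. By Hoeffding's inequality, this gives the wrong value of $\psi(x)$ with probability at most $e^{-2n}<2^{-n}$. Hence some choice of the random elements is correct for all $x$. For this choice, each input of each copy of $G$ is a constant or a literal, and the final comparison is one threshold gate. It follows that $\NC\subset\TC$, contrary to the assumption.
\end{proof}

Lower bounds for approximation by networks of bounded depth are known to meet barriers from circuit complexity, \cite{VRPS}. Exact representation on a continuum is more restrictive, and Theorem \ref{thm:two} took advantage of this. One might hope to continue in the same way to every fixed depth. The next result shows what this would entail.

\begin{proposition}\label{prop:barrier}
If every language decidable in logarithmic space belongs to $\TC$, then there are ENO-$p$ networks of bounded depth and size $p^{O(1)}$.
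\end{proposition}
\begin{proof}
See Appendix \ref{app:barrier}.
\end{proof}

\section{Discussion}

We have examined how far the representation of ENO in \cite{DMR} can be made shallower. One hidden layer suffices up to order four, and from order five on the least number is two. At that depth, a first layer of quadratic width, as used in \cite{DMR}, forces a second layer of exponential width. Under the conjecture $\TC\neq\NC$, no fixed depth allows polynomial size. The reason is that the greedy comparisons of ENO can be chained into an arbitrary formula of logarithmic depth, even on samples of a single polynomial.

These results concern the choice of the stencil. The data \eqref{eq:data} have coefficients of very different magnitudes, and we make no claim about networks that only match the order of accuracy of ENO. Theorems \ref{thm:one} and \ref{thm:two} use exactness at all inputs, including ties, as in \cite{DMR}. Theorem \ref{thm:coin} allows errors, but it is asymptotic and uses specially constructed test data, so it is consistent with the high accuracies reported for small orders. Finally, we have not determined the least total size for two hidden layers. Our unconditional bounds place it between $\Omega(p^4/\log^2p)$ and $O(4^p)$, and it would be interesting to exclude polynomial size at this depth without any hypothesis.

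\begin{thebibliography}{99}

\bibitem{ABCDR} E.~Allender, D.~A.~M. Barrington, T.~Chakraborty, S.~Datta, and S.~Roy. Planar and grid graph reachability problems. \emph{Theory Comput. Syst.}, 45:675--723, 2009.

\bibitem{Bar} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. \emph{J. Comput. System Sci.}, 38:150--164, 1989.

\bibitem{BC} M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.}, 21:54--58, 1992.

\bibitem{BHRSY} F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem{CSV} A.~K. Chandra, L.~Stockmeyer, and U.~Vishkin. Constant depth reducibility. \emph{SIAM J. Comput.}, 13:423--439, 1984.

\bibitem{DMR} T.~De~Ryck, S.~Mishra, and D.~Ray. On the approximation of rough functions with deep neural networks. arXiv:1912.06732, 2019.

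\bibitem{FMT} U.~S. Fjordholm, S.~Mishra, and E.~Tadmor. ENO reconstruction and ENO interpolation are stable. \emph{Found. Comput. Math.}, 13:139--159, 2013.

\bibitem{HEOC} A.~Harten, B.~Engquist, S.~Osher, and S.~R. Chakravarthy. Uniformly high order accurate essentially non-oscillatory schemes, III. \emph{J. Comput. Phys.}, 71:231--303, 1987.

\bibitem{Kil} J.~Kilian. Founding cryptography on oblivious transfer. In \emph{Proc. 20th ACM Symposium on Theory of Computing}, pages 20--31, 1988.

\bibitem{LFA} Y.~Li, L.~Fu, and N.~A. Adams. A six-point neuron-based ENO (NENO6) scheme for compressible fluid dynamics. arXiv:2207.08500, 2022.

\bibitem{Maass} W.~Maass. Bounds for the computational power and learning complexity of analog neural nets. \emph{SIAM J. Comput.}, 26:708--732, 1997.

\bibitem{Saf1} I.~Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

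\bibitem{Saf2} I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\bibitem{SRV} I.~Safran, D.~Reichman, and P.~Valiant. How many neurons does it take to approximate the maximum? arXiv:2307.09212, 2023.

\bibitem{STW} J.~Schicho, A.~K. Tewari, and A.~Warren. Positivity sets of hinge functions. arXiv:2503.13512, 2025.

\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Proc. 29th Conference on Learning Theory}, pages 1517--1539, 2016.

\bibitem{VRPS} G.~Vardi, D.~Reichman, T.~Pitassi, and O.~Shamir. Size and depth separation in approximating benign functions with neural networks. arXiv:2102.00314, 2021.

\bibitem{Zim} J.~P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:maass}}\label{app:maass}

We follow the method of \cite{Maass}. By duplicating neurons, we turn the network into a tree of size $(s+n)^{O_L(1)}$. Using $c\,t_+=\sgn(c)(|c|t)_+$ from the output downwards, we arrange that all weights beyond the first layer lie in $\{0,\pm1\}$. Let $\vartheta\in\R^M$ collect the first-layer weights and all biases, so that $M=(s+n)^{O_L(1)}$.

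For each $x\in\{\pm1\}^n$, record which neurons are active and whether the output is positive. With this pattern fixed, the arguments of the neurons and the output are linear forms in $\vartheta$ with coefficients in $\{0,\pm1\}$. Require each argument to be $\geq0$ or $\leq0$, and the output to be $\geq1$ or $\leq0$, as recorded. A positive multiple of the original $\vartheta$ solves this system of inequalities. By induction over the layers, every solution defines the same Boolean function.

Applying Cramer's rule on a minimal face of the solution set and clearing the denominator, we obtain an integer solution with entries of modulus at most $M!$. Each layer can now be evaluated by adding polynomially many integers of polynomial length and testing signs. These operations have threshold circuits of bounded depth and polynomial size, \cite{CSV}. \qed

\section{Proof of Proposition \ref{prop:barrier}}\label{app:barrier}

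We write $\nu$ for an index $(n,r)$ and put $b_\nu=\one[v_\nu>0]$. Fix $1\leq j\leq p-2$. The Boolean function $\phi(b')=\one[R(b')\geq j]$ is monotone by Lemma \ref{lem:mono}, and $\phi(0)=0$. It is computable in logarithmic space, uniformly in $p$ and $j$, since the algorithm only stores $n$ and $r$. By hypothesis, it has a threshold circuit of bounded depth and size $p^{O(1)}$.

Replace each gate $\one[\sum_lw_lb'_l\geq\theta]$, where $w_l$ and $\theta$ are integers, by
\[
\Big(\sum_lw_l\beta_l-(\theta-1)\delta\Big)_+-\Big(\sum_lw_l\beta_l-\theta\delta\Big)_+ .
\]
This gives a ReLU network $F(\beta,\delta)$ with $F(\delta b',\delta)=\delta\phi(b')$ for all bit arrays $b'$ and all $\delta\geq0$. Let $\Lambda$ be a Lipschitz constant of $F$ for the $\ell^1$ norm. For $\delta\geq0$, define
\[
\beta_\nu=\min\{v_\nu,\delta\},\qquad P=\sum_\nu\min\{\beta_\nu,\delta-\beta_\nu\},\qquad\Psi(\delta)=\big(F(\beta,\delta)-\Lambda P\big)_+ .
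\]
The array $b'_\nu=\one[\beta_\nu>\delta/2]$ satisfies $b'\leq b$ and $\|\beta-\delta b'\|_1=P$. Hence
\[
0\leq\Psi(\delta)\leq\delta\phi(b')\leq\delta\phi(b).
\]
If $\phi(b)=1$, then some $v_\nu$ is positive. Taking for $\delta$ the least positive $v_\nu$, we get $\beta=\delta b$, $P=0$ and $\Psi(\delta)=\delta>0$. Therefore $Q_j=\sum_\nu\Psi(v_\nu)$ satisfies \eqref{eq:Q}, and it is computed by a network of bounded depth and polynomial size. \qed

\end{document}
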